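# Learning Logic Programs with Background Knowledge Satisfying Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Sloan and Turán proved that one nonrecursive Horn clause can be PAC-learned in polynomial time when the background knowledge is a unary partial function. Their assumption is a functional dependency on a binary predicate. We ask which other systems of functional dependencies have the same effect, and answer this for all typed schemas. Deciding whether a consistent clause exists is either in P, NP-complete, PSPACE-complete or coNEXPTIME-complete, and the case can be read off a graph of the schema. The clause is polynomially PAC-learnable in the first case and polynomially predictable in the first three. In the fourth, exponentially many examples are needed. With a single type, the first case contains only vocabularies of unary predicates and the unary partial function.

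## 1 Introduction

Learning a single Horn clause relative to ground background knowledge is very hard in general. The existence of a consistent clause amounts to the nonexistence of a homomorphism from a product of structures. This is coNEXPTIME-complete [17], even for one binary predicate [4].

Positive results can be obtained by restricting the background knowledge. The product homomorphism method gives polynomial algorithms for forests [13], unary function graphs [11] and unary partial function graphs [12]. The last restriction differs from the others in that a database designer could declare it as a key: the first argument of the predicate determines the second. This suggests a question. *For which vocabularies and functional dependencies is a clause learnable over all background knowledge that obeys the dependencies?*

We give a complete answer, allowing any number of types, predicates of any arity and composite keys. There are exactly four cases. The main obstacle is a *fork*, a join that begins with a one-to-many step and ends with a many-to-one step. Without forks, the schema itself is close to a unary partial function graph, and its cycles determine the complexity. Colored unary partial function graphs, left open in [12], are one instance. For them consistency is NP-complete, but prediction is polynomial.

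We know of no earlier classification of this kind, although individual lower bounds are known. Kietz [14] proved PSPACE-hardness for determinate clauses of unbounded depth. Ten Cate, Funk, Jung and Lutz [5] proved NP-hardness over colored forests, so we do not claim hardness for that one schema as new. As far as we recall, colored paths and cycles are also discussed in [11]. Dalmau and Jeavons [6] study a fixed background structure, and we borrow their use of majority operations for prediction.

Sections 2 and 3 define schemas and the learning problem, and Section 4 recalls the product homomorphism method. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 states the classification, and Section 8 lists open problems.

## 2 Schemas and legal structures

A *schema* Σ consists of finitely many types and predicates. Each predicate $R$ has at least one *position* $(R,i)$, and each position has a type. The predicate also has a set of *functional dependencies* $X\to j$, where $j$ is a position of $R$ and $X$ is a nonempty set of its positions.

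A set of positions of $R$ is *closed* if it contains $j$ whenever it contains $X$, for every dependency $X\to j$. The empty set is closed, and so are intersections of closed sets. Let $\mathrm{cl}(i)$ be the least closed set containing $i$, and write $i\Rightarrow j$ for $j\in\mathrm{cl}(i)$.

A *structure* is a finite set of typed elements with a set of well-typed ground atoms, called *facts*. It is *legal* if any two facts with the same predicate agree on a closed set of positions. It is *injective* if distinct facts with the same predicate agree in no position. Injective structures are legal.

Homomorphisms preserve types and facts. The elements of a product are the tuples of elements of a common type, and its facts are defined coordinatewise. Products of legal structures are legal. Connected components are defined by joining elements that occur in a common fact.

**Proposition 1.** *Two homomorphisms from a connected structure to an injective structure are equal if they agree on one element.*

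*Proof.* If they agree on one argument of a fact, then by injectivity they agree on all its arguments. □

### 2.1 Four kinds of schemas

The *schema graph* $I(\Sigma)$ is a bipartite multigraph on the types and predicates. Each position $(R,i)$ is an edge joining $R$ to its type. Two parallel edges count as a cycle.

A *step* is a triple $(R,i,j)$, where $i\ne j$ are positions of $R$. A *route* is a sequence of steps $(R_l,i_l,j_l)$, $l=1,\dots,k$, $k\geq 1$, in which $(R_l,j_l)$ and $(R_{l+1},i_{l+1})$ are always different positions of the same type. A route is a *fork* if
$$i_1\not\Rightarrow j_1\quad\text{and}\quad j_k\not\Rightarrow i_k .$$

A schema with a fork is of **kind 4**. A schema without forks is of

- **kind 3** if some component of $I(\Sigma)$ has more than one cycle;
- **kind 2** if it is not of kind 3, and some component has a cycle that misses one of that component's predicates;
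- **kind 1** otherwise.

Finding a fork is a reachability problem on steps, so the kind can be determined in polynomial time.

*Example 1.* Take worksIn(employee, department) and headedBy(department, employee), both with $1\to2$. This schema is of kind 1. Adding senior(employee) gives kind 2. Replacing headedBy by two one-to-one relations between departments gives kind 3. Adding bornIn(employee, city) with $1\to2$ creates a fork from department to city, and hence kind 4.

**Proposition 2.** *Suppose Σ has one type, and let $\rho=\sum_R(\mathrm{arity}(R)-1)$. Call a binary predicate functional if $1\Rightarrow2$ or $2\Rightarrow1$. Then Σ is of*

- *kind 1 iff all predicates are unary or the only predicate is a functional binary one;*
- *kind 2 iff it consists of one functional binary predicate and at least one unary predicate;*
- *kind 3 iff $\rho\ge2$ and $i\Rightarrow j$ for all positions $i,j$ of every predicate.*

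*Proof.* The graph $I(\Sigma)$ is connected and has cyclomatic number ρ. If $\rho=0$, there are no routes. If $\rho=1$, every route repeats a single step, so a fork exists iff the binary predicate is not functional.

Let $\rho\ge2$. If $i\Rightarrow j$ always holds, there is no fork. If $i\not\Rightarrow j$ in $R$, then $(R,i,j),\sigma,(R,j,i)$ is a fork, where σ is a step of another predicate or a step $(R,i,h)$ with $h\ne i,j$. One of these exists because $\rho\geq 2$. □

## 3 The learning problem

We fix Σ and use the model of [12], with types added. The *background knowledge* is a legal structure $\mathcal B$, given to the learner, whose elements are the constants $a_1,\dots,a_n$. The target predicate $P$ has $m$ typed positions.

A *basic clause* has a $P$-atom as its head and background atoms in its body. Its terms are typed variables or constants. Its *concept* is the set of tuples $c$ for which some type-respecting substitution maps the head to $P(c)$ and the body into $\mathcal B$. These concepts and the empty set form the class $\mathcal C_{\mathcal B,m}$.

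The problem $\mathrm{Cons}(\Sigma)$ takes a legal $\mathcal B$ and sets $E^+\neq\emptyset$ and $E^-$ of well-typed $m$-tuples. It asks whether some concept contains $E^+$ and is disjoint from $E^-$.

As in [12], the size parameters are $m$ and $n$, and no bound on the size of the target clause is assumed. A polynomial *PAC-learning* algorithm must return a polynomially evaluable representation of a member of $\mathcal C_{\mathcal B,m}$. A polynomial *PAC-prediction* algorithm may return any polynomially evaluable hypothesis.

## 4 The product homomorphism method

Let $S$ consist of $t\ge1$ tuples $(b_{i,1},\dots,b_{i,m})$. Put $\vec b_u=(b_{1,u},\dots,b_{t,u})$ for $u\le m$, and $\vec b_{m+q}=(a_q,\dots,a_q)$ for $q\le n$. These $m+n$ elements of $\mathcal B^t$ are the *roots*. We extend every well-typed tuple $c=(c_1,\dots,c_m)$ by $c_{m+q}=a_q$.

The following theorem is due to Horváth and Turán [13]. We include the argument because our setting has types.

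**Theorem 1.** *There is a least concept $G_{\mathcal B}(S)$ containing $S$. It contains $c$ iff some homomorphism $\mathcal B^t\to\mathcal B$ maps $\vec b_u$ to $c_u$ for all $u\le m+n$.*

*Proof.* Take the clause with head $P(\vec b_1,\dots,\vec b_m)$ and body $\mathcal B^t$, reading diagonal elements as constants and the others as variables. Its concept is the stated set, and the projections show that it contains $S$.

If another clause covers $S$, its $t$ witnessing substitutions combine into a substitution into $\mathcal B^t$. Composing this with the homomorphism shows that the clause covers $c$. □

Thus $\mathrm{Cons}(\Sigma)$ asks whether $G_{\mathcal B}(E^+)\cap E^-=\emptyset$. In particular, it is always in coNEXPTIME.

## 5 Application to schemas without forks

Throughout this section Σ has no fork.

### 5.1 From legal structures to unary partial function graphs

Since there is no fork of length one, any two positions of a predicate are comparable under ⇒. The positions therefore fall into equivalence classes $K_1\Rightarrow K_2\Rightarrow\dots\Rightarrow K_p$, which we call *blocks*.

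Define a mixed graph Γ on the types and blocks. Each position is an undirected edge between its block and its type. Consecutive blocks of a predicate are joined by an *arc* $K_l\to K_{l+1}$. The arcs form disjoint paths, and contracting them gives $I(\Sigma)$. Hence corresponding components of the two graphs have the same cyclomatic number.

**Lemma 1.** *Some undirected edges of Γ can be directed so that every vertex has at most one outgoing directed edge, and the ends of the remaining undirected edges have none. In kinds 1 and 2, all edges can be directed.*

*Proof.* Call the tail of an arc an *exit*, and a component of the undirected part a *cluster*.

Suppose a walk of positive length leads from an exit $K$ to an exit $K'$ along undirected edges, never using an edge twice in succession. Write its edges as
$$(R_1,j_1),(R_2,i_2),(R_2,j_2),\dots,(R_k,i_k).$$
Choosing $i_1$ in the block after $K$ and $j_k$ in the block after $K'$ gives a fork. So no such walk exists. A cluster with an exit is therefore a tree with exactly one exit, and we direct it towards that exit.

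Now consider a cluster without an exit. If it is a tree, direct it towards any vertex. If it has one cycle, direct that cycle cyclically and the other edges towards it. If it has more cycles, leave it undirected. The last case occurs only in kind 3. □

Fix such an orientation. We represent a legal structure $\mathcal B$ by a graph $\Gamma(\mathcal B)$ whose vertices and edges lie *over* those of Γ.

- Over a type lie the elements of that type.
- Over a block $K$ of $R$ lie the restrictions of the $R$-facts to $K$.
- The restriction of a fact to $K$ is joined to its $i$-th argument by an edge over $(R,i)$, for each $i\in K$. It is also joined to the restriction of that fact to the next block, if there is one, by an edge over the arc.

Edges inherit their directions from Γ. The construction and legality give, respectively:

**(P1)** A vertex over a block $K$ has at least one incident edge over each edge of Γ at $K$.

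**(P2)** A vertex over $v$ has at most one incident edge over each edge of Γ at $v$, unless that edge is an arc entering $v$.

Homomorphisms of legal structures correspond to homomorphisms of their graphs over Γ. One direction is entrywise application. For the other, take a fact. Its restriction to the first block is mapped to the restriction of some target fact. By (P2), its other restrictions and its arguments are then mapped to those of the same target fact.

Moreover, the vertices of $\Gamma(\mathcal B^t)$ over $v$ are the $t$-tuples of vertices of $\Gamma(\mathcal B)$ over $v$, and they are joined coordinatewise.

By Lemma 1 and (P2), the directed edges form a unary partial function $f$. Each undirected edge of Γ gives two mutually inverse partial injections. We call $f$ and these injections *moves*. An equation between partial expressions will always assert that both sides are defined.

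Let $N=O(n)$ be the number of vertices of $\Gamma(\mathcal B)$. A vertex is *cyclic* if it lies on a cycle of $f$. A product vertex is cyclic iff all its coordinates are. Hence, in both $\Gamma(\mathcal B)$ and $\Gamma(\mathcal B^t)$,
$$f^k(x)\text{ is cyclic whenever it is defined and }k\ge N. \tag{1}$$

### 5.2 Homomorphisms from products

Let $x$ be a vertex of $\Gamma(\mathcal B^t)$ and $y$ a vertex of $\Gamma(\mathcal B)$. Write $x\sqsubseteq_0y$ if they lie over the same vertex. Write $x\sqsubseteq_{d+1}y$ if, in addition, for every $f$-predecessor $x'$ of $x$ there is an $f$-predecessor $y'$ of $y$ with $x'\sqsubseteq_dy'$.

This simulation relation takes the place of the heights in [12]. The next theorem extends Theorems 3 and 4 of that paper.

**Theorem 2.** *We have $c\in G_{\mathcal B}(S)$ iff the following hold for all $u,v\le m+n$ and all compositions $w,w'$ of moves, including the empty one:*

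1. *If $w(\vec b_u)=w'(\vec b_v)$, then $w(c_u)=w'(c_v)$.*
2. *If $w(\vec b_u)$ is defined, then $w(\vec b_u)\sqsubseteq_N w(c_u)$.*

*Proof.* A homomorphism φ commutes with the moves and satisfies $x\sqsubseteq_d\varphi(x)$ for all $d$. This gives necessity.

Conversely, let $Y$ be the set of all vertices $w(\vec b_u)$. By condition 1, the rule $\varphi(w(\vec b_u))=w(c_u)$ is well defined and preserves the edges within $Y$.

Suppose the $f$-orbit of $x\notin Y$ first meets $Y$ after $d$ steps. Since $Y$ is closed under $f$, the vertex $f^{d-1}(x)$ is not cyclic. Thus $d\le N$ by (1). By induction on $d$, starting from condition 2, we can choose $\varphi(x)$ to be a predecessor of $\varphi(f(x))$ with $x\sqsubseteq_{N-d}\varphi(x)$.

The vertices treated so far are closed under directed edges in both directions, and φ preserves these edges. A treated vertex on an undirected edge has no $f$-successor. It therefore lies in $Y$, as does the other end of the edge. So φ is a homomorphism on a union of components containing all roots. Map the other components by the first projection, and apply Theorem 1. □

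**Corollary 1.** *For schemas without forks, $\mathrm{Cons}(\Sigma)$ is in PSPACE.*

*Proof.* To find a violation, guess $w$ and $w'$ move by move, storing only the current vertices. The relation $\sqsubseteq_N$ is evaluated by a recursion of depth $N$. This takes polynomial space, and Savitch's theorem applies. □

In kinds 1 and 2, the only move is $f$. Condition 1 then reduces to congruences, as in Lemmas 3 and 4 of [12].

**Lemma 2.** *In kinds 1 and 2, one can compute in polynomial time a list $L$ of equations $f^k(x_u)=f^l(x_v)$ such that $c$ satisfies condition 1 iff it satisfies $L$. With binary exponents, the size of $L$ is polynomial in $m$ and $n$.*

*Proof.* First list all equations with $k,l<N$ that hold for the roots.

If $f^N(\vec b_u)$ is defined, let $\delta_u\le N$ be least such that $f^{\delta_u}(\vec b_u)$ is cyclic. For each ordered pair $u,v$ of such indices, including $u=v$, find the least $e\ge1$ with
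$$f^{\delta_u+e}(\vec b_u)=f^{\delta_v}(\vec b_v).$$
If it exists, list the corresponding equation. Each coordinate either has no solution or prescribes $e$ modulo a cycle length at most $N$. So $e\le N!$, and Chinese remaindering finds it in polynomial time.

Condition 1 implies all listed equations. Conversely, let $c$ satisfy $L$, and let $f^k(\vec b_u)=f^l(\vec b_v)$. If this vertex is not cyclic, the equation is listed, by (1).

Otherwise let $p$ be the length of its cycle. Then $k\ge\delta_u$ and $l\ge\delta_v$. The pair $(u,v)$ has a listed equation, and its value $e$ satisfies $k\equiv\delta_u+e+l-\delta_v \pmod p$. The equation for $(u,u)$ gives $f^{\delta_u+p}(c_u)=f^{\delta_u}(c_u)$. Hence
$$f^l(c_v)=f^{\delta_u+e+l-\delta_v}(c_u)=f^k(c_u).\qquad\square$$

**Corollary 2.** *In kind 2, $\mathrm{Cons}(\Sigma)$ is in NP.*

*Proof.* We give a short certificate of $c\notin G_{\mathcal B}(S)$. A violation of $L$ can be checked directly. Otherwise $f^k(\vec b_u)\not\sqsubseteq_Nf^k(c_u)$ for some $u$ and $k$. By periodicity we may take $k\le N+N!$, written in binary.

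For $x,y$ over the same vertex, certify $x\not\sqsubseteq_{d+1}y$ by naming one predecessor $x'$ of $x$ and certifying $x'\not\sqsubseteq_dy'$ for every predecessor $y'$ of $y$. Pairs over different vertices need no certificate.

A vertex of $\Gamma(\mathcal B)$ has at most one successor, so it occurs at most once at each depth of this recursion. The certificate thus names at most $N(N+1)$ product vertices. □

### 5.3 A combinatorial characterization for kind 1

A *pattern* is a finite tree, directed towards its root, with a homomorphism to Γ. It *occurs at* $x$ if some homomorphism over Γ sends its root to $x$. Occurrence in $\Gamma(\mathcal B)$ can be tested in polynomial time by working from the leaves to the root. A pattern occurs at a product vertex iff it occurs at every coordinate.

By induction on $d$, we have $x\sqsubseteq_dy$ iff every pattern of depth at most $d$ that occurs at $x$ also occurs at $y$. For the "if" direction, use the tree of all directed walks of length at most $d$ ending at $x$.

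Let Σ be of kind 1. We define a family $\mathcal T$ of $O(N)$ patterns.

- For each tree component of Γ, take all patterns over it in which no two predecessors of a vertex carry isomorphic subpatterns. Their depth is bounded by the size of Γ, so their number depends only on Σ.
- For each component with a cycle $Z$, take all directed paths over $Z$ of length at most $N$.

**Theorem 3.** *In kind 1, $c\in G_{\mathcal B}(S)$ iff $c$ satisfies $L$ and, for all $u$ and all $k<N$, every $T\in\mathcal T$ that occurs at $f^k(\vec b_u)$ also occurs at $f^k(c_u)$.*

*Proof.* Necessity follows from Theorem 1 and Lemma 2. For sufficiency, we verify $x\sqsubseteq_Ny$ for $x=f^k(\vec b_u)$ and $y=f^k(c_u)$. By Lemma 2, $y$ is defined whenever $x$ is.

Over a tree component there are no cyclic vertices, so $k<N$. Deleting repeated sibling subpatterns does not change where a pattern occurs. Thus $\mathcal T$ represents all patterns over this component, and $x\sqsubseteq_Ny$.

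Now take a component with a cycle $Z$. It is a directed cycle, and it contains a block of every predicate of the component. Successors of vertices of $Z$ lie on $Z$, so $Z$ contains the last block of each such predicate. Only a last block can have a directed edge to a type. Therefore every edge $v'\to v$ with $v'\notin Z$ ends in a block. By (P1),
$$\text{if } v'\to v\text{ and }v'\notin Z,\text{ then every vertex over }v\text{ has a predecessor over }v'. \tag{2}$$
Predecessors of vertices outside $Z$ are outside $Z$. Induction on $d$ using (2) now gives $x\sqsubseteq_dy$ for all $x,y$ over a common vertex outside $Z$.

For $x$ over $Z$, let $h_d(x)$ be the largest $j\le d$ such that a directed walk of length $j$ over $Z$ ends at $x$. We claim that $h_d(x)\le h_d(y)$ implies $x\sqsubseteq_dy$, for $x,y$ over a common vertex of $Z$.

The claim is clear for $d=0$. For $d\geq 1$, predecessors of $x$ outside $Z$ are matched by (2) and the previous paragraph. Let $x'$ be a predecessor over $Z$, and choose $y'$ just before $y$ on a walk attaining $h_d(y)$. Then
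$$h_{d-1}(x')\le h_d(x)-1\le h_d(y)-1\le h_{d-1}(y'),$$
and induction proves the claim.

For $k<N$, the path patterns give $h_N(x)\le h_N(y)$. For $k\ge N$, the vertex $y$ is cyclic by (1), so $h_N(y)=N$. □

### 5.4 Concept representation and prediction

Consistent basic clauses can be exponentially long even for unions of cycles [13]. We therefore use path predicates, following [12].

Name a vertex over a block by its entry in the first position of that block. Let $\mathrm{PATH}_{v,d}(x,y)$ say that $x$ names a vertex over $v$ and $y$ names its image under $f^d$, with $d$ written in binary. For $d\le1$, this is expressed by at most one background atom, possibly with $x$ and $y$ identified. In general, it abbreviates a chain of such atoms.

**Corollary 3.** *In kind 1, a clause with path predicates representing $G_{\mathcal B}(S)$ can be computed in polynomial time. Its size and evaluation time are polynomial in $m$ and $n$.*

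*Proof.* Take the head $P(x_1,\dots,x_m)$, and read $x_{m+q}$ as $a_q$. Translate each equation of $L$ into two path atoms ending in a common new variable. Translate each pattern condition of Theorem 3 into a path atom from $x_u$ to the root of a new copy of $T$, together with one path atom for each edge of $T$.

These parts share only head variables and constants. Each is evaluated separately, using repeated squaring for powers of $f$ and the occurrence test for patterns. □

Prediction needs only the absence of forks.

**Theorem 4.** *In kinds 1, 2 and 3, the VC-dimension of $\mathcal C_{\mathcal B,m}$ is at most $m^2n^2$, and the class is polynomially PAC-predictable.*

*Proof.* For $x,y$ over the same vertex of Γ, let $\mu(x,y)$ be the least $k$ with $f^k(x)=f^k(y)$, or ∞ if there is none. Define
$$M(x,y,z)=\begin{cases}y&\text{if }\mu(y,z)<\mu(x,y),\\ x&\text{otherwise.}\end{cases}$$
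This variant of the dual discriminator is a majority operation: if two arguments are equal, it returns their value.

We check that $M$ commutes with the moves. When $f$ is defined on $x,y,z$, applying it replaces each value μ by $\max(\mu-1,0)$. The comparison in the definition keeps its outcome unless $\mu(y,z)=0$ and $\mu(x,y)=1$. In that case $f(x)=f(y)$, so the choice does not matter. At the ends of an undirected edge, μ is 0 on equal vertices and ∞ on distinct ones. Partial injections preserve this distinction.

Thus $M$ is a homomorphism $\mathcal B^3\to\mathcal B$ with $M(a,a,a)=a$. By Theorem 1, every concept is closed under coordinatewise application of $M$.

By the Baker–Pixley theorem [1], a relation closed under a majority operation contains every tuple whose projections onto at most two coordinates all belong to the corresponding projections of the relation. So there are at most $2^{m^2n^2}$ concepts.

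To predict, accept a tuple iff each such projection has appeared in a positive example. This hypothesis contains the positive examples and is contained in the target. It comes from a family of at most $2^{m^2n^2}$ sets, so $O((m^2n^2+\log(1/\delta))/\varepsilon)$ examples suffice. □

## 6 Lower bounds

Let $\mathcal D$ be an injective structure. A *structure over* $\mathcal D$ is a structure with a homomorphism to $\mathcal D$. The *product over* $\mathcal D$ is the part of the product induced by the tuples whose coordinates have a common image in $\mathcal D$.

Take legal structures $\mathcal A_0,\dots,\mathcal A_t$ over $\mathcal D$, with $t\ge2$. In each $\mathcal A_i$ choose a tuple $(b_{i,1},\dots,b_{i,m})$, all these tuples having the same image in $\mathcal D$. Let $\mathcal B$ be the disjoint union. Label the tuple in $\mathcal A_0$ negative and the others positive.

**Lemma 3.** *In the product of $\mathcal A_1,\dots,\mathcal A_t$ over $\mathcal D$, let $\mathcal A$ be the union of the components containing $\vec b_1,\dots,\vec b_m$.*

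1. *A consistent clause exists iff no homomorphism $\mathcal A\to\mathcal A_0$ sends $\vec b_u$ to $b_{0,u}$ for all $u\le m$. Any such homomorphism commutes with the maps to $\mathcal D$.*
2. *If $\mathcal A_0$ is $\mathcal D$ with one fact $e$ deleted, a consistent clause exists iff $\mathcal A$ has a fact over $e$.*

*Proof.* For $u\le m$, the component of $\vec b_u$ in $\mathcal B^t$ lies in $\mathcal A_1\times\dots\times\mathcal A_t$, so it contains no diagonal element. Its $t$ maps to $\mathcal D$ agree by Proposition 1, so it is a component of $\mathcal A$. A homomorphism as in Theorem 1 must send it into $\mathcal A_0$, and all other components can be mapped by a projection. The remaining assertions follow from Proposition 1. □

### 6.1 Cycles in the schema graph

We use the standard voltage construction of graph covers. Fix a component of $I(\Sigma)$ and a spanning tree of it. Let ω assign elements of a finite abelian group to its edges, with $\omega=0$ on the tree.

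The *cover* has an element $(\tau,g)$ for each type τ of the component and each group element $g$. It has a fact $(R,g)$ for each predicate $R$ of the component and each $g$. The $i$-th argument of this fact is $(\tau_i,g+\omega(R,i))$, where $\tau_i$ is the type of $(R,i)$.

The cover is injective. The elements and facts with second coordinate $g$ form the *sheet* $g$, which contains a copy of the spanning tree.

**Theorem 5.** *In kind 2, $\mathrm{Cons}(\Sigma)$ is NP-hard for $m=1$.*

*Proof.* Take a component whose unique cycle misses a predicate $U$. Let α be the edge outside the spanning tree, and let τ be a type on the cycle. Let $\mathcal D$ be the cover for the trivial group.

Given moduli $p_i$ and sets $W_i\subseteq\mathbb Z_{p_i}$, form $\mathcal A_i$ from the cover for $\mathbb Z_{p_i}$ with $\omega(\alpha)=1$ by deleting the facts $(U,g)$ with $g\notin W_i$. Its distinguished element is $(\tau,0)$. Let $\mathcal A_0$ be $\mathcal D$ without its $U$-fact.

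Every element and fact of $\mathcal A$ has sheet coordinates $(k\bmod p_1,\dots,k\bmod p_t)$ for some integer $k$. Going around the cycle, which avoids $U$, reaches the element over τ for every $k$. The tree path from τ to $U$ leaves the coordinates unchanged. By Lemma 3, a consistent clause therefore exists iff some $k$ satisfies $k\bmod p_i\in W_i$ for all $i$.

We encode 3SAT in this condition as Stockmeyer and Meyer do [16]. Assign the first primes to the variables, and regard a variable as true if its prime divides $k$. For the $i$-th clause, let $p_i$ be the product of its primes and $W_i$ the set of residues satisfying it. These moduli are polynomially bounded. □

For the next reduction we use the intersection problem for inverse automata. Its input consists of finite sets $Q_1,\dots,Q_t$, states $q_i,q_i'\in Q_i$, and letters $1,\dots,r$, each acting on every $Q_i$ as a partial injection. It asks whether some word in the letters and their inverses takes every $q_i$ to $q_i'$. This problem is PSPACE-complete [2]; see also [8].

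**Theorem 6.** *In kind 3, $\mathrm{Cons}(\Sigma)$ is PSPACE-hard for $m=1$.*

*Proof.* Take a component with two edges $\alpha=(R,a)$ and β outside its spanning tree. Let $\mathcal D$ be the cover for $\mathbb Z_{2r+2}\times\mathbb Z_2$ with $\omega(\alpha)=(1,0)$, $\omega(\beta)=(0,1)$ and $\omega=0$ elsewhere.

For $l=0,\dots,r$, call the sheet $(2l,0)$ and its fact $e_l=(R,(2l,0))$ *special*. All other sheets and facts are *ordinary*. Fix an element $d$ of an ordinary sheet. Let τ be the type of α, and let $(R,a')$ be the first edge of the tree path from $R$ to τ. Then $a'\ne a$.

We claim that arguments $a$ and $a'$ of every $e_l$ are connected to $d$ through ordinary facts.

- The ordinary sheets are all connected in this way. The edge α links the sheets $(j,1)$ in a ring, and β attaches each $(2l+1,0)$ to that ring.
- Argument $a$ of $e_l$ lies in the ordinary sheet $(2l+1,0)$.
- Argument $a'$ is joined to $(\tau,(2l,0))$ by the rest of the tree path, which avoids $e_l$. That element is an argument of the fact $(R,(2l-1,0))$, which belongs to an ordinary sheet.

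This proves the claim.

Add a letter 0 that acts on $Q_i$ as the identity restricted to $\{q_i'\}$. The elements of $\mathcal A_i$ are the pairs $(z,q)$, with $z$ in $\mathcal D$ and $q\in Q_i$. Each ordinary fact has one copy for every $q$, in which all arguments carry the state $q$. The fact $e_l$ has one copy for every $q$ in the domain of letter $l$. In this copy, argument $a$ carries the image of $q$ under $l$, and the other arguments carry $q$.

Since $\mathcal D$ and the letters are injective, so is $\mathcal A_i$. Distinguish $(d,q_i)$, and let $\mathcal A_0$ be $\mathcal D$ without $e_0$.

The product over $\mathcal D$ is the same construction applied to the product automaton. Let $O$ be the set of state tuples reachable from $(q_1,\dots,q_t)$; letter 0 does not change this set. Every element of $\mathcal A$ carries a tuple from $O$. Conversely, the claim lets us pass from $(d,\vec q\,)$ to $(d,\vec q\,')$ whenever a letter or its inverse takes $\vec q$ to $\vec q\,'$. So $\mathcal A$ contains $(d,\vec q\,)$ for every $\vec q\in O$.

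Applying the claim to $e_0$, we find that $\mathcal A$ has a fact over $e_0$ iff $(q'_1,\dots,q'_t)\in O$. Lemma 3 completes the reduction. □

### 6.2 Forks

Fix a fork $(R_l,i_l,j_l)$, $l=1,\dots,k$. Let $\mathcal D$ consist of facts $e_1,\dots,e_k$ with predicates $R_1,\dots,R_k$. All their arguments are distinct, except that argument $j_l$ of $e_l$ equals argument $i_{l+1}$ of $e_{l+1}$. By the definition of a route, $\mathcal D$ is connected and injective.

Let $X$ be the set of arguments of $e_1$ in the positions $\mathrm{cl}(i_1)$, and let $x_0$ be the one in position $i_1$. Define $Y$ and $y_0$ in the same way from $e_k$ and $j_k$. The fork condition gives $x_0\notin Y$ and $y_0\notin X$. It also ensures that no element shared by two facts lies in $X\cup Y$.

Let $G$ be a bipartite graph with specified left and right sides and no isolated vertices. The structure $F(G)$ is the union of one copy of $\mathcal D$ for each edge $uw$, where $u$ is the left end. In this copy, the element $z$ is named
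$$(z,*)\text{ if }z\in X\cap Y,\quad (z,u)\text{ if }z\in X\setminus Y,\quad (z,w)\text{ if }z\in Y\setminus X,\quad (z,uw)\text{ otherwise.}$$
We identify $u$ with $(x_0,u)$ and $w$ with $(y_0,w)$. Products and homomorphisms of bipartite graphs are understood to respect the sides.

**Lemma 4.** *The structure $F(G)$ is legal. The product of the $F(G_i)$ over $\mathcal D$ is $F(\prod_i G_i)$. The homomorphisms $G\to G'$ are exactly the restrictions to vertices of the homomorphisms $F(G)\to F(G')$ over $\mathcal D$.*

*Proof.* Facts with the same predicate over different $e_l$ agree nowhere. Distinct facts over the same $e_l$ agree on $\mathrm{cl}(i_1)$, on $\mathrm{cl}(j_k)$, on the empty set or, when $k=1$, on $\mathrm{cl}(i_1)\cap\mathrm{cl}(j_1)$. All these sets are closed.

The assertion about products holds because the edges of the product are the tuples of edges.

A graph homomorphism acts on the names and so induces a homomorphism over $\mathcal D$. Conversely, consider the image of one copy of $\mathcal D$ under a homomorphism over $\mathcal D$. Consecutive facts of the image share an element whose name contains a whole edge. So all these facts belong to one edge of $G'$, and the map on vertices preserves edges. □

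Next we encode digraphs by bipartite graphs with fixed vertices, in the spirit of Feder and Vardi [7]. Let $G=(V,E)$ be a digraph with $E\ne\emptyset$. The graph $G^*$ has four *layers*: $V$ and $E$ on the left, and $E\times\{0\}$ and $E\times\{1\}$ on the right. For $e=(v_0,v_1)$, the vertex $(e,i)$ is adjacent to $e$ and to $v_i$. There are also four *markers*, one for each layer, each adjacent exactly to the vertices of its layer.

The graph $G^+$ has two further vertices, one on each side. They are adjacent to each other and to all layer vertices on the opposite side.

A marker-preserving homomorphism $\varphi:G^*\to H^+$ preserves the layers. It must therefore send $(e,i)$ to $(\varphi(e),i)$, and the ends of $e$ to the corresponding ends of $\varphi(e)$. Conversely, every digraph homomorphism induces such a map. Hence:

**(P3)** The homomorphisms $G\to H$ are exactly the restrictions to $V$ of the marker-preserving homomorphisms $G^*\to H^+$.

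**Theorem 7.** *In kind 4, $\mathrm{Cons}(\Sigma)$ is coNEXPTIME-hard for $m=4$. Moreover, there is one legal $\mathcal B$ such that, for every $m$ and a suitable typing of $P$, the class $\mathcal C_{\mathcal B,m}$ has VC-dimension at least $2^m$.*

*Proof.* Given digraphs $G_1,\dots,G_t,H$, it is NEXPTIME-hard to decide whether $G=\prod_i G_i$ has a homomorphism to $H$ [4, Theorem 1]. We may assume that $t\ge2$ and that each digraph has an edge. Apply Lemma 3 to $\mathcal A_i=F(G_i^*)$ and $\mathcal A_0=F(H^+)$, distinguishing the four markers.

In $\prod_iG_i^*$, the four tuples of corresponding markers and the tuples lying in a single layer induce $G^*$. This subgraph contains all neighbors of its markers, and each of its vertices is a marker or adjacent to one. Thus
$$F(G^*)\subseteq\mathcal A\subseteq F\Big(\prod_iG_i^*\Big).$$

A marker-preserving homomorphism $\mathcal A\to\mathcal A_0$ gives $G\to H$, by Lemmas 3 and 4 and (P3). Conversely, $G\to H$ gives $G^*\to H^+$. This extends to $\prod_iG_i^*$ by sending all remaining vertices to the two extra vertices of $H^+$. Applying $F$ gives $\mathcal A\to\mathcal A_0$. So a consistent clause exists iff $G\not\to H$.

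For the second assertion, take $\mathcal B=F(K_3^+)$, where $K_3$ is the symmetric triangle on $\{0,1,2\}$. Let $W\subseteq\{0,1\}^m$. Apply the usual reduction from satisfiability to 3-colorability [10] to a CNF for $W$. It yields a graph $G$ with distinct vertices $v_1,\dots,v_m,p_0,p_1,p_2$ such that, for $c\in\{0,1\}^m$, the assignment $v_u\mapsto c_u$, $p_i\mapsto i$ extends to a 3-coloring iff $c\in W$.

Take the clause with head $P(v_1,\dots,v_m)$ and body $F(G^*)$, replacing the markers and $p_0,p_1,p_2$ by the corresponding constants of $\mathcal B$. Every component of $F(G^*)$ contains a marker. By Proposition 1, every witnessing substitution is therefore a homomorphism over $\mathcal D$. By Lemma 4 and (P3), the concept meets $\{0,1\}^m$ exactly in $W$. So $\{0,1\}^m$ is shattered. □

## 7 The classification

We can now state the main result.

**Theorem 8.** *For every fixed schema Σ, the learning problem over legal background knowledge behaves as follows.*

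| Kind | $\mathrm{Cons}(\Sigma)$ | Polynomial PAC-learning | Polynomial PAC-prediction |
|---|---|---|---|
| 1 | in P | yes, with path predicates | yes |
| 2 | NP-complete | no, unless RP = NP | yes |
| 3 | PSPACE-complete | no, unless RP = PSPACE | yes |
| 4 | coNEXPTIME-complete | no | no |

*Proof.* The entries for $\mathrm{Cons}(\Sigma)$ follow from Theorem 1, Corollaries 1–3 and Theorems 5–7. The positive entries for prediction are Theorem 4.

In kind 1, Corollary 3 finds a consistent hypothesis in polynomial time, and Theorem 4 bounds the VC-dimension by a polynomial. Together these imply polynomial PAC-learnability [3].

A polynomial PAC-learning algorithm puts $\mathrm{Cons}(\Sigma)$ in RP, by the argument of Pitt and Valiant [15]. Run it on the uniform distribution over $E^+\cup E^-$, with $\varepsilon<1/|E^+\cup E^-|$, and test its output on the sample. This gives the negative entries in kinds 2 and 3.

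Finally, for fixed small error and failure probability, every PAC algorithm needs a number of examples at least linear in the VC-dimension [3]. In kind 4 this is $\Omega(2^m)$, by Theorem 7. □

## 8 Remarks and open problems

By Proposition 2, the theorem of [12] marks the limit of what functional dependencies achieve without types. Every other single-type schema with a predicate of arity at least two is either a special case of it, up to exchanging the arguments, or has an NP-hard consistency problem. With types, the polynomial case also includes all fork-free schemas whose graph is a forest, with arbitrary unary predicates attached.

Partiality matters in kind 3. Two partial injections give a PSPACE-complete problem, whereas any number of permutations of one type give a polynomial one. Indeed, for permutations, Theorem 1 says that $c\in G_{\mathcal B}(S)$ iff, for all $u,v$, every element of the generated group that takes $\vec b_u$ to $\vec b_v$ also takes $c_u$ to $c_v$. The elements taking $\vec b_u$ to $\vec b_v$, if there are any, form a coset of a pointwise stabilizer. It suffices to test a representative and generators of the stabilizer, which can be found in polynomial time [9]. This parallels the contrast between inverse and permutation automata [2].

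Totality can be declared by inclusion dependencies, and we leave open the classification when these are allowed as well. It would also be interesting to classify the problem when the schema is part of the input. Our algorithm for tree components uses a family of patterns whose size grows very rapidly with Σ.
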